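# Delivering Bits without Regret: The $\sqrt T+T/B$ Feedback Law for Non-Reactive Dynamic IoT Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—No-regret power control scores a device by the Shannon rate of its channel and supposes that a measurement comes back after every frame. We count instead the bits that are actually decoded, when nobody knows the channel and the access point may broadcast only $B$ bits in $T$ slots. We assume finite alphabets, a known horizon, shared randomness, and a channel sequence that is arbitrary but does not react to the protocol. The access point chooses when to send feedback and pays for the time stamps. We construct a protocol whose expected regret, against the best fixed schedule, powers and input laws for the time-averaged channels, is $\tilde O(\sqrt T+T/B)$. The hidden factor is polynomial in $\log T$, the number of links and the alphabet sizes. A lower bound of order $\sqrt T+T/B$ holds already for one link. Thus $\sqrt T$ feedback bits achieve the optimal order of regret up to logarithms, whereas feedback on a fixed timetable needs almost $T$ messages. The upper bound extends to co-channel devices with uniform inputs, single-user decoding and an interference penalty. The protocol uses random codes and is not computationally efficient.**

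***Index Terms*—Arbitrarily varying channels, limited feedback, rateless coding, exponential learning**

## I. Introduction

Wireless devices in the Internet of things (IoT) move, fall silent and meet interference in ways that are hard to model statistically. Marcastel, Belmega, Mertikopoulos and Fijalkow [1] therefore treat power allocation as an online learning problem. Over a known horizon of $T$ frames, their exponential learning policy loses only $O(\sqrt T)$ utility against the best fixed power profile, however the network evolves.

Two obstacles separate this guarantee from a statement about communication. First, the utility is a Shannon rate, which a device cannot know when it selects its code. Second, the policy needs a gradient after every frame. The same authors later reduced this feedback to one real number per frame, with regret $O(T^{3/4})$ [2].

This paper asks how many bits can be *delivered* in such an environment when all feedback and all channel estimation are paid for. The difficulty is that an access point (AP) learns about a channel from symbols whose values it knows. These are either pilots, which carry no data, or data symbols, which it knows only after decoding.

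A rough calculation shows why neither source is enough when used in the usual way. A fraction $\varepsilon$ of pilots costs $\varepsilon T$ and gives learning regret $\sqrt{T/\varepsilon}$ [3]. Packets of $h$ bits need about $T/h$ acknowledgments, waste some capacity each, and impose a delay that gives regret $\sqrt{hT}$ [4]. Both tradeoffs balance at $T^{2/3}$, and the second gives only $T/\sqrt B$ with $B$ acknowledgments. The delay is also unbounded, since a device may vanish in the middle of a packet.

Our main result is that the two sources together achieve expected regret $\tilde O(\sqrt T+T/B)$ with $B$ feedback bits, for finite alphabets and any channel sequence fixed in advance. Half of the slots run a stale version of exponential learning and produce all the observations. The other half use sparse pilots to cancel the staleness in expectation. On average, the network then acts as if it had already decoded the symbols that are still in flight. We also show that this dependence on $T$ and $B$ is optimal up to logarithms.

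The nearest earlier results are [5] and [6]. Eswaran, Sarwate, Sahai and Gastpar [5] ask how much feedback an individual channel sequence requires. With random training positions and a fixed input law, they show that a vanishing feedback rate suffices. Lomnitz and Feder [6] also learn the input law. For one link they reach the capacity of the averaged channel with regret $\tilde O(T^{3/4})$, the best published bound known to us, against a lower bound of order $\sqrt T$. Their guarantee holds with high probability and covers adversarially determined sequences. Ours concerns the expectation and fixed sequences, and in that setting it closes the gap at every feedback budget. Recently, Yavas [7] combined universal decoding with bandit selection among unknown channels.

A tradeoff of the form $\sqrt T+T/B$ is known for learners that switch action $B$ times and see all payoffs immediately [8]–[10]. Our AP has no such observations, but we borrow the lazy resampling and the block lower bound of that literature. We also use importance weighting as in Exp4 [11], the variational form of mutual information [12], threshold decoding with stop feedback [13], and the Monte Carlo device of inserting independent estimates into a power series [14].

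## II. System Model and Problem Formulation

Suppose that $K$ devices reach an AP over $S$ subcarriers, using finitely many power levels. A *link* $e=(k,s,p)$ consists of a device, a subcarrier and a power level. There are $n$ links.

In each slot, the active links form a *schedule* from a given family $\mathcal F$, and every link belongs to some schedule. For example, $\mathcal F$ may allow one device per subcarrier and impose power budgets and static interference masks.

An active link $e$ takes an input $x\in\mathcal X$ at slot $t$ and gives the AP an output $y\in\mathcal Y$ with probability $W_{e,t}(y|x)$. Both alphabets are finite, and the outputs are independent given the inputs. The channels $W_{e,t}$ are arbitrary and unknown to all parties. They are fixed before the protocol makes its random choices. An off-line device is modeled by outputs that do not depend on its inputs.

A *protocol with budget $B$* operates as follows.

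- Each device holds an unlimited supply of independent fair data bits. All parties know $T$ and share a source of randomness.
- Between slots, the AP may broadcast a noiseless message. A message costs its length plus $\lceil\log_2T\rceil$ bits for its time stamp. The total cost never exceeds $B$.
- The schedule is determined by the shared randomness and the feedback. An input may also depend on its device's data.
- After slot $T$, the AP announces the values of finitely many data bits of its choice. An *error* occurs if any of them is wrong.

Let $N$ be the number of announced bits, with $N=0$ in case of error. Logarithms are natural unless indicated. With $\bar W_e=T^{-1}\sum_tW_{e,t}$, define

$$C^*=\max_{F\in\mathcal F}\sum_{e\in F}\max_QI(Q,\bar W_e),\qquad \mathrm{Reg}(T)=TC^*-\mathbb E[N]\log2. \tag{1}$$

*Remark II.1.* If each output includes the current channel state, then $I(Q,\bar W_e)=T^{-1}\sum_tI(Q,W_{e,t})$. In that case $TC^*$ is the throughput of the best fixed profile in hindsight, as in [1], for finite constellations. For one link, $C^*$ is the benchmark of [6], where it is shown to be the best attainable target that ignores the order of the channels.

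We also consider a *co-channel model*, which is closer to the utility in [1]. Several devices may now share subcarrier $s$, with power vector $\mathbf p_s$. The output $y_s\in\mathcal Y$ has an arbitrary time-varying law, fixed in advance, given their powers and symbols.

In this model a link is a triple $e=(k,s,\mathbf p_s)$ with $p_{ks}>0$, and each admissible joint power profile defines a schedule. The channel $W_{e,t}$ leads from device $k$'s symbol to $y_s$ when the other symbols are independent with the uniform law $U$. Each active link pays a known interference penalty $\psi(y_s)\in[0,1]$. The benchmark and the regret are

$$U^*=\max_{F\in\mathcal F}\sum_{e\in F}\Big[I(U,\bar W_e)-\sum_{x,y}U(x)\bar W_e(y|x)\psi(y)\Big],$$

$$\mathrm{Reg}_\psi(T)=TU^*-\mathbb E[N\log2-\text{total penalty}]. \tag{2}$$

This compares the whole network with its best joint power profile under single-user decoding. With $v$ positive power levels and at most $r$ devices per subcarrier, $n\le rS(Kv+1)^r$.

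## III. Pilot-Corrected Exponential Learning

Let $T\ge2$, $B\ge1$ and $d=n|\mathcal X||\mathcal Y|$. For a sufficiently large absolute constant $c_0$, set

$$\begin{gathered}\Lambda=100\,d\log T,\qquad \Gamma=\Lambda^{c_0},\qquad \gamma=\min\{T^{-1/2},B/T\},\qquad \eta=\gamma/\Gamma,\\ L=1+\log T,\qquad m=\lceil\log_2T\rceil,\qquad \rho=\frac1{100\eta L},\qquad \kappa=\log(2\Lambda T^3).\end{gathered} \tag{3}$$

We assume $\eta T\ge1$, since our upper bounds are trivial otherwise. Then $\Gamma\le\sqrt T$, $n\gamma\le1/2$ and $2|\mathcal X|\le T$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Modes.** Let $\mathcal Q$ be the set of laws on $\mathcal X$ whose entries are positive multiples of $1/T$. A *mode* $\theta\in\Theta$ specifies a schedule $F_\theta$. For each $e\in F_\theta$, it also specifies an input law $Q_\theta(e,\cdot)\in\mathcal Q$ and presumed posteriors $\phi_\theta(\cdot|e,y)\in\mathcal Q$. Put

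$$\imath_\theta(e,x,y)=\log\frac{\phi_\theta(x|e,y)}{Q_\theta(e,x)},\qquad f_\theta(e,x,y)=Q_\theta(e,x)\,\imath_\theta(e,x,y), \tag{4}$$

with $Q_\theta=f_\theta=0$ on inactive links. Note that $|\imath_\theta|\le L$.

We regard $f_\theta$ and $w_t=(W_{e,t}(y|x))_{e,x,y}$ as vectors in $\mathbb R^d$. For a law $\pi$ on $\Theta$, write $f_\pi$ and $Q_\pi$ for the corresponding averages. The exponential map is

$$G_\theta(z)=\frac{\exp(\eta\langle f_\theta,z\rangle)}{\sum_{\theta'}\exp(\eta\langle f_{\theta'},z\rangle)},\qquad z\in\mathbb R^d. \tag{5}$$

**Lanes.** At slot $t$, all parties know a score vector $\bar z_t$ and a mode $\theta^{\rm B}_t$. A shared fair coin assigns the slot to *lane A* or *lane B*. Lane B uses $\theta_t^{\rm B}$. Lane A uses a fresh shared draw from

$$\pi^{\rm A}_t=(1-n\gamma)G(\bar z_t)+\gamma\sum_e\delta_{\theta_e}, \tag{6}$$

where $\delta_{\theta_e}$ is the point mass at a fixed mode that activates $e$.

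Let $q_t(e)\ge\gamma$ be the probability that this draw activates $e$. The *level* of $e$ is the integer $j_t(e)=j\ge0$ with $2^{-j-1}<q_t(e)\le2^{-j}$.

**Packets.** Rarely used links need short packets. We therefore keep a separate *stream* $c=(e,j)$ for each link $e$ and each $j\ge0$ with $2^j\gamma\le1$. Each stream has its own share of its device's data. It sends one packet at a time, of $\lfloor h_j/\log2\rfloor$ bits, where

$$h_j=2^{-j}/\eta\ge\Gamma.$$

An active link $e$ serves stream $(e,j_t(e))$ in lane A and stream $(e,0)$ in lane B.

For each data symbol, the shared randomness assigns an independent $x_t(v)\sim Q_\theta(e,\cdot)$ to every possible packet content $v$. Here $\theta$ is the mode of the slot. The device sends the symbol of the true content.

A content $v$ *passes* if, for some interval within the packet's lifetime,

$$\sum\imath_\theta(e,x_t(v),y_{e,t})\ge h_j+\kappa. \tag{7}$$

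The sum may run over all of the stream's data symbols in that interval, or only over those in lane A. As soon as a content passes, the AP records it and acknowledges the packet. Ties are broken arbitrarily.

**Pilots.** Each stream $c=(e,j)$ divides time into consecutive *windows*, by rule (12) below. If its current window began at slot $t_0$, put

$$\nu^c_t=\gamma\big(1+\eta(t-t_0)\big),\qquad \beta^c_t=\min\{1/2,\,2^j\nu^c_t\}. \tag{8}$$

The stream is *saturated* if $\beta_t^c=1/2$.

In a lane A slot, one of the $n$ links is *monitored*, uniformly at random. Suppose that this link $e$ is active, and let $c=(e,j_t(e))$. With probability $\beta^c_t$, its data symbol is replaced by a uniform pilot symbol. All these choices use shared randomness.

The monitored triple $(e,x,y)$ is the slot's *sample*, and it belongs to $c$. The one exception is that data symbols of saturated streams are not samples. The probabilities of a pilot and of a sample with link $e$ and input $x$ are thus

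$$\mu^{\rm p}_t(e,x)=\frac{q_t(e)\beta^c_t}{2n|\mathcal X|},\qquad \mu_t(e,x)=\mu^{\rm p}_t(e,x)+\mathbf 1\{\beta^c_t<\tfrac12\}\frac{1-\beta^c_t}{2n}Q_{\pi^{\rm A}_t}(e,x). \tag{9}$$

Set $\ell_t=\mathbf e_{(e,x,y)}/\mu_t(e,x)$, where $\mathbf e_{(e,x,y)}$ is a coordinate vector. If there is no sample, set $\ell_t=0$. We would like to draw modes from $G(z_t)$, where $z_t=\sum_{u<t}\ell_u$. However, the AP does not know $z_t$, because recent data symbols are still undecoded.

**Replicas.** For a sample $(e,x,y)$, define $\zeta_t\in(0,1]$ by

$$(1-\zeta_t)^{m+1}=1-\mu^{\rm p}_t(e,x)/\mu_t(e,x).$$

The sample receives binary *flags* $\xi^0_t,\dots,\xi_t^m$. For a data symbol they are all zero. For a pilot, the AP draws independent Bernoulli$(\zeta_t)$ flags conditioned on not all being zero. Given only the past and the sample, the flags are then exactly independent Bernoulli$(\zeta_t)$ variables.

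Let $\ell^i_t=\xi^i_t\ell_t/\zeta_t$, or zero if there is no sample. The AP knows $\ell_t^i$ at once. A sample is *pending* until the rule below *releases* it. At the start of slot $t$, the AP forms

$$z^i_t=\sum_{u<t\ \rm released}\ell_u+\sum_{u<t\ \rm pending}\ell^i_u,\qquad i=0,\dots,m. \tag{10}$$

It obtains $\bar z_t$ by rounding each coordinate of $z^0_t$ down to a multiple of $\rho/d$.

**Windows.** For $c=(e,j)$, the information carried in lane A is estimated by

$$g^c_t=\mathbf 1\{j_t(e)=j\}\,\frac{1-\beta^c_t/n}{2}\sum_{x,y}f_{\pi^{\rm A}_t}(e,x,y)\,\ell^0_t(e,x,y). \tag{11}$$

A window closes as soon as it contains an interval $J$ with

$$\sum_{t\in J}(g^c_t-\gamma)\ge3h_j. \tag{12}$$

When it closes, the stream's samples from the *preceding* window are released. We deliberately do not release samples when they are decoded. Decoding times are correlated with the flags $\xi^1,\dots,\xi^m$, and using them would bias the next step.

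**Correction.** Define

$$\tilde\pi_t=G(\bar z_t)+\sum_{r=1}^m\frac1{r!}\nabla^rG(\bar z_t)[z^1_t-\bar z_t,\dots,z^r_t-\bar z_t]. \tag{13}$$

If $\|z^i_t-\bar z_t\|\le3\rho$ for all $i$, set $\pi^{\rm B}_t=2\tilde\pi_t-G(\bar z_t)$. Otherwise set $\pi_t^{\rm B}=G(\bar z_t)$. Lemma 1 shows that $\pi_t^{\rm B}$ is a positive probability vector.

The AP maintains a draw from this law with few changes. Let

$$\alpha_t=1-\min_\theta\pi^{\rm B}_t(\theta)/\pi^{\rm B}_{t-1}(\theta).$$

With probability $\alpha_t$, it *redraws* $\theta^{\rm B}_t$ from $(\pi^{\rm B}_t-(1-\alpha_t)\pi^{\rm B}_{t-1})/\alpha_t$. Otherwise it keeps the previous mode.

> **Algorithm 1** Pilot-corrected exponential learning.
>
> **Initialization:** set all scores to zero; open a packet and a window in every stream; draw $\theta_1^{\rm B}\sim G(0)$ from the shared randomness.
>
> **For** $t=1,\dots,T$:
>
> 1. *Transmission.* Select the lane, the mode and any pilot, and transmit.
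> 2. *Decoding.* Apply the test (7) to every stream.
> 3. *Learning.* Draw the flags, close windows and release samples. Update (10), (13), $\bar z$ and $\theta^{\rm B}$.
> 4. *Feedback.* If there was an acknowledgment, a window closing, a change of $\bar z$ or a redraw, broadcast one message reporting these changes.
>
> **Output** the recorded packets.

The AP stops decoding and sending feedback if a sample due for release is undecoded, or if a message would exceed the budget. The devices then continue with the last broadcast values, so the schedule stays admissible.

Our main result, proved in the appendix, is the following.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. For every network of orthogonal links as in Section II, every $T\ge2$ and every $B\ge1$, some protocol with budget $B$ has error probability at most $1/T$ and*

$$\mathrm{Reg}(T)\le(100\,d\log T)^{c_1}\Big(\sqrt T+\frac TB\Big) \tag{14}$$

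*on every channel sequence fixed in advance. When $\eta T\ge1$, Algorithm 1 is such a protocol.*

If there is one link and it is always active, only level $0$ occurs. All data can then go into one stream, and the AP decodes a prefix of the message, as required in [5] and [6].

The same construction handles mutual interference.

**Theorem 2.** *In the co-channel model, some protocol with budget $B$ has error probability at most $1/T$ and satisfies (14) with $\mathrm{Reg}_\psi$ in place of $\mathrm{Reg}$, on every channel sequence fixed in advance.*

Theorem 2 needs no concavity in the joint power profile. Its parameter $d$, however, is exponential in the number of devices allowed to share a subcarrier.

## IV. Fundamental Limits

The dependence on $T$ and $B$ in (14) cannot be improved beyond logarithms, even with messages of unlimited length. The AP's freedom to time its messages is also essential.

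**Theorem 3.** *Consider one link with $|\mathcal X|=|\mathcal Y|=4$. For every protocol that sends at most $B\ge1$ feedback messages, some fixed channel sequence gives*

$$\mathrm{Reg}(T)\ge\Big(\frac18\max\Big\{\sqrt T,\frac T{8B}\Big\}-1\Big)\log2. \tag{15}$$

*If messages may be sent only at $B$ deterministic times, some fixed sequence gives*

$$\mathrm{Reg}(T)\ge\Big(\frac T{4\sqrt B}-1\Big)\log2. \tag{16}$$

For example, $\sqrt T$ periodic reports of any precision leave regret of order at least $T^{3/4}$. Algorithm 1 achieves $\tilde O(\sqrt T)$ with $\sqrt T$ bits, time stamps included.

## V. Conclusions

For finite alphabets and non-reactive channels, we have determined the worst-case expected loss in delivered bits as a function of the horizon and the feedback budget, up to logarithms. Channel estimation, rate adaptation and decoding delay together leave the order $\sqrt T$ of [1] intact. They require only $T^{-1/2}$ feedback bits per slot on average.

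We have not optimized the polynomial factor in (14), and the protocol enumerates modes and packet contents. We prove neither a high-probability version of (14) nor a version for outside interferers that react to the protocol. Efficient codes with the same tradeoff also remain to be found.

## Appendix

We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$, where the exponent is an absolute constant independent of $c_0$. Thus, for large $c_0$, the relation $a\lesssim b/\sqrt\Gamma$ implies $a\le b$. There are at most $\Lambda$ streams, and $\log|\Theta|\lesssim1$.

We first study the *ideal run*. In it the budget is ignored, and the AP is told the true input of each sample at its release. Write $\mathbb E_t$ for expectation given the data and everything before slot $t$. The redraw of $\theta^{\rm B}_t$ counts as part of slot $t$.

The union bound gives $\mu_t^{\rm p}/\mu_t\le(m+1)\zeta_t$. Hence, for a sample of stream $c$ on link $e$,

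$$\|\ell_t\|,\ \|\ell^i_t\|\le\frac{m+1}{\mu^{\rm p}_t(e,x)}\lesssim\frac1{q_t(e)\beta^c_t}\le\frac2\gamma. \tag{A.1}$$

If $c$ is unsaturated, then $q_t(e)\beta_t^c\ge\nu_t^c/2$. If it is saturated, then $\zeta_t=1$ and $\ell^i_t=\ell_t$. The definitions also give

$$\mathbb E_t\ell_t=\mathbb E_t\ell^i_t=w_t,\qquad \mu_t(e,x)\ge\frac{Q_{\pi^{\rm A}_t}(e,x)}{4n|\mathcal X|}. \tag{A.2}$$

Finally, over any one window of $c$,

$$\sum_t\frac1{\nu^c_t}\le\frac1\gamma\Big(1+\frac{\log(1+\eta T)}\eta\Big)\lesssim\frac1{\gamma\eta}. \tag{A.3}$$

**Lemma 1.** *For all $r\ge1$ and $z,v_1,\dots,v_r\in\mathbb R^d$,*

$$|\nabla^rG_\theta(z)[v_1,\dots,v_r]|\le r!\,G_\theta(z)\prod_{i=1}^r2\eta L\|v_i\|. \tag{A.4}$$

*Consequently, $\pi_t^{\rm B}$ is a probability vector and $\pi_t^{\rm B}\ge G(\bar z_t)/2$.*

*Proof:* Let $u_i(\theta)=\eta\langle f_\theta,v_i\rangle$, so that $|u_i|\le\eta L\|v_i\|$. Differentiation in direction $v_i$ multiplies $G_\theta$ by $u_i(\theta)-\sum_{\theta'}G_{\theta'}u_i(\theta')$. By induction, with $\theta_0=\theta$,

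$$\nabla^rG_\theta[v_1,\dots,v_r]=\sum_{\theta_1,\dots,\theta_r}\ \prod_{a=0}^rG_{\theta_a}\ \prod_{i=1}^r\sum_{b<i}\big(u_i(\theta_b)-u_i(\theta_i)\big).$$

The $i$-th factor of the last product has absolute value at most $2i\eta L\|v_i\|$. This proves (A.4).

Each derivative in (13) has coordinates that sum to zero. If all $\|z_t^i-\bar z_t\|\le3\rho$, then coordinatewise

$$|\tilde\pi_t-G(\bar z_t)|\le G(\bar z_t)\sum_{r\ge1}0.06^r\le G(\bar z_t)/4.$$

The last assertion follows. ∎

Let $a_t^c$ be the value of $\imath_\theta$ at the true symbol if stream $c$ sends lane A data at slot $t$, and zero otherwise. By (11) and (A.2), $\mathbb E_ta^c_t=\mathbb E_tg^c_t$.

**Lemma 2.** *In the ideal run, there is an event $\Omega$ of probability at least $1-T^{-m-3}$ on which:*

*(a) $\|z^i_t-z_t\|\le\rho$ for all $i$ and $t$;*

*(b) every closed window of a stream contains an acknowledgment for that stream;*

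*(c) the total number of acknowledgments, window closings, changes of $\bar z$ and redraws is $\lesssim\eta T$.*

*Proof:* Let $\Delta_t$ be martingale differences with $\lambda|\Delta_t|\le1$. With probability at least $1-2T^2e^{-\Lambda^2}$, every interval $J$ satisfies

$$\Big|\sum_{t\in J}\Delta_t\Big|\le\lambda\sum_{t\in J}\mathbb E_t\Delta_t^2+\Lambda^2/\lambda. \tag{A.5}$$

Indeed, $e^v\le1+v+v^2$ for $|v|\le1$, so $\exp(\pm\lambda\sum\Delta_t-\lambda^2\sum\mathbb E_t\Delta_t^2)$ is a supermartingale. Markov's inequality and a union bound give (A.5).

For adapted $Z_t\in[0,b]$, taking $\Delta_t=Z_t-\mathbb E_tZ_t$ and $\lambda=1/b$ gives

$$\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+b\Lambda^2. \tag{A.6}$$

We apply these bounds to $\lesssim1$ sequences, hence to at most $T$ sequences. The total failure probability is at most $2T^3e^{-\Lambda^2}\le T^{-m-3}$.

(a) Fix $i$, a stream $c=(e,j)$ and a coordinate $(e,x,y)$. Let $\Delta_u$ be that coordinate of $\mathbf 1\{j_u(e)=j\}(\ell_u^i-\ell_u)$. By (A.1) and the remarks after it, $|\Delta_u|\lesssim1/\gamma$ and $\mathbb E_u\Delta_u^2\lesssim1/\nu_u^c$. The second bound uses that each coordinate of $\ell_u^i$ has mean at most one.

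The pending samples of $c$ are exactly its samples in an interval covered by two windows. Apply (A.5) with $\lambda=\eta\sqrt\Gamma$, and use (A.3). The contribution of these samples to the chosen coordinate of $z_t^i-z_t$ has absolute value

$$\lesssim\frac\lambda{\gamma\eta}+\frac1\lambda=\frac2{\eta\sqrt\Gamma}.$$

Summing over streams and coordinates proves (a). In particular, on $\Omega$,

$$\|z_t-\bar z_t\|\le2\rho,\qquad\|z^i_t-\bar z_t\|\le3\rho. \tag{A.7}$$

(b) Fix $c=(e,j)$. Since $|f_{\pi_t^{\rm A}}(e,x,y)|\le Lq_t(e)$ and $\beta_t^c\ge2^j\gamma/2$, we have

$$|g^c_t|\lesssim1/\beta^c_t\le2h_j/\Gamma,\qquad |g^c_t|\le L2^{-j}\|\ell^0_t\|. \tag{A.8}$$

Also $|a_t^c|\le L\lesssim h_j/\Gamma$ and $\mathbb E_t(a_t^c)^2\le L^22^{-j}$. Thus $\Delta_t=g_t^c-a_t^c$ satisfies $|\Delta_t|\lesssim h_j/\Gamma$ and

$$\mathbb E_t\Delta_t^2\lesssim2^{-j}/\beta_t^c\lesssim2^{-j}+4^{-j}/\nu^c_t.$$

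Apply (A.5) with $\lambda=\sqrt\Gamma/h_j$, and use (A.3). For every interval $J$ inside a window,

$$\sum_{t\in J}(g_t^c-a_t^c)\lesssim(\gamma|J|+h_j)/\sqrt\Gamma.$$

This sum is therefore at most $\gamma|J|+h_j$. If $J$ satisfies (12), it follows that $\sum_Ja^c_t\ge2h_j\ge h_j+\kappa$. Either a packet was acknowledged before the last slot of $J$, or the true content passes at that slot.

(c) By (A.1), (A.2) and (A.6), $\sum_t\|\ell_t^i\|\lesssim T$ for every $i$. By (A.6) and $2^{-j}T\ge1$, a stream of level $j$ sends $\lesssim2^{-j}T$ data symbols.

An acknowledgment requires at least $h_j/L$ symbols, so there are $\lesssim\eta T$ acknowledgments. A window closing requires $\sum|g_t^c|\ge3h_j$ within that window. By (A.8), there are $\lesssim\eta T$ closings.

Between consecutive closings, $z_t^0$ is nondecreasing in every coordinate. During such a period, $\bar z_t$ changes at most $d+(d/\rho)\sum\|\ell^0_t\|$ times, where the sum runs over the period. Hence it changes $\lesssim\eta T$ times overall.

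Suppose that no window closes at slot $t$ and that $\bar z_{t+1}=\bar z_t$. Then $z_{t+1}^i=z_t^i+\ell_t^i$. Changing the arguments of (13) one at a time, we obtain from (A.4) and (A.7)

$$|\tilde\pi_{t+1}-\tilde\pi_t|\le3\eta L\,G(\bar z_t)\sum_i\|\ell^i_t\|.$$

Since $\pi_t^{\rm B}\ge G(\bar z_t)/2$, this gives $\alpha_{t+1}\le12\eta L\sum_i\|\ell_t^i\|$. At the remaining $\lesssim\eta T$ slots, use $\alpha_{t+1}\le1$. Therefore $\sum_t\alpha_t\lesssim\eta T$, and (A.6) bounds the number of redraws. ∎

The next lemma shows that the decoding delay disappears in expectation.

**Lemma 3.** *In the ideal run, $\theta_t^{\rm B}$ has law $\mathbb E\pi_t^{\rm B}$. Moreover, $\pi_t=(\pi_t^{\rm A}+\pi_t^{\rm B})/2$ satisfies*

$$\|\mathbb E\pi_t-\mathbb EG(z_t)\|\lesssim\gamma. \tag{A.9}$$

*Proof:* At slot $t$, the quantities $\bar z_t$, $\pi_t^{\rm A}$, $\mu_t$ and $\mu_t^{\rm p}$, the windows and the pending set are all functions of the earlier samples and their flags $\xi^0$. Given the whole past and $\theta_t^{\rm B}$, the new sample is $(e,x,y)$ with probability $\mu_t(e,x)W_{e,t}(y|x)$. Its flags are then independent Bernoulli$(\zeta_t)$ variables.

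In particular, the new sample and flags are conditionally independent of $\theta_t^{\rm B}$, given the earlier samples and flags. Induction with the redraw rule shows that $\theta_t^{\rm B}$ has conditional law $\pi_t^{\rm B}$ given those earlier variables. This proves the first assertion.

Let $\mathcal G$ be generated by all samples and all flags $\xi^0$ over the entire horizon. Multiplying the conditional laws above shows that, given $\mathcal G$, the flags $\xi_u^i$ with $i\ge1$ remain independent Bernoulli$(\zeta_u)$ variables.

The pending set, $\bar z_t$ and $z_t$ are $\mathcal G$-measurable. Hence $z_t^1,\dots,z_t^m$ are conditionally independent, each with mean $z_t$. By multilinearity, $\mathbb E[\tilde\pi_t|\mathcal G]$ is the degree-$m$ Taylor polynomial of $G$ at $\bar z_t$, evaluated at $z_t$. Lemma 1 and the integral form of the remainder give

$$\big\|\mathbb E[\tilde\pi_t|\mathcal G]-G(z_t)\big\|\le(2\eta L\|z_t-\bar z_t\|)^{m+1}. \tag{A.10}$$

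On $\Omega$, the right side is at most $0.04^{m+1}\le T^{-2}$. Also on $\Omega$, we have $\tilde\pi_t=(G(\bar z_t)+\pi_t^{\rm B})/2$ by (A.7).

To handle the complement, note that all score vectors have norm $\lesssim T/\gamma$ by (A.1). Thus $2\eta L\|z_t-\bar z_t\|$ and $2\eta L\|z_t^i-\bar z_t\|$ never exceed $T$. So the right side of (A.10) is at most $T^{m+1}$, and $\|\tilde\pi_t\|\le2T^m$. Since $\mathbb P(\Omega^c)\le T^{-m-3}$,

$$\big\|\tfrac12\mathbb E[G(\bar z_t)+\pi_t^{\rm B}]-\mathbb EG(z_t)\big\|=O(T^{-2}).$$

Finally, $\|\pi_t^{\rm A}-G(\bar z_t)\|\le2n\gamma$ and $\gamma\ge1/T$. ∎

*Proof of Theorem 1:* If $\eta T<1$, then $T<\Gamma\max\{\sqrt T,T/B\}$, and announcing nothing satisfies (14). Assume now that $\eta T\ge1$.

*Step 1: reliability and budget.* Fix a stream, a starting slot, one of the two sums in (7), and a wrong content $v$ of the packet then in service. Given the past and the slot's mode, lane and pilot decision, $x_t(v)$ is independent of the output. Moreover,

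$$\sum_xQ_\theta(e,x)e^{\imath_\theta(e,x,y)}=1.$$

The exponential of the sum, stopped when the packet ends, is therefore a nonnegative martingale of mean one. It reaches $e^{h_j+\kappa}$ with probability at most $e^{-h_j-\kappa}$. There are at most $e^{h_j}$ contents. So the probability that a wrong content ever passes in the ideal run is at most $2\Lambda Te^{-\kappa}=T^{-2}$.

Suppose that no wrong content passes and that $\Omega$ holds. By Lemma 2(b), when a window closes, every packet used in the preceding window has been correctly decoded. The AP can thus compute all released samples itself.

A message contains two sets of streams, a mode, a time stamp and $d$ integers of size $\lesssim T$ that describe $\bar z$. It costs $\lesssim1$ bits. By Lemma 2(c), the total cost is $\lesssim\eta T\le B/\Gamma$, hence at most $B$.

With the same random choices, the actual and ideal runs therefore coincide and are free of error with probability at least $1-2T^{-2}\ge1-1/T$.

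*Step 2: the loss from coding.* In the ideal run, let $H^c$ be the sum of $\imath_\theta$ over all true data symbols of stream $c$, and let $H=\sum_cH^c$. Let $A^c$ be the number of its acknowledgments.

Before the last symbol of a packet, the true content has not passed. So each packet, including the unfinished one, contributes at most $h_j+\kappa+L$ to $H^c$. Each acknowledged packet carries at least $h_j-1$ nats. The stream's acknowledged payload is therefore at least

$$H^c-(h_j+\kappa+L)-A^c(\kappa+L+1).$$

We have $\mathbb EA^c\lesssim\eta T$ by Lemma 2(c) and $A^c\le T$. The total acknowledged payload never exceeds $nLT$, because each packet needs $h_j/L$ symbols. Step 1 now gives, for the actual protocol,

$$\mathbb EH-\mathbb E[N]\log2\lesssim1/\eta+\eta T. \tag{A.11}$$

*Step 3: the loss from pilots.* Put $\omega_t^c=\beta_t^c/(n-\beta_t^c)$, so that $\omega_t^c\le2\beta_t^c\le1$. In lane A, an active link sends a pilot with probability $\beta_t^c/n$. Lane B has no pilots. By (11) and the first assertion of Lemma 3,

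$$\mathbb EH=\sum_t\mathbb E\langle f_{\pi_t},w_t\rangle-\sum_c\mathbb E\sum_t\omega^c_tg^c_t. \tag{A.12}$$

Consider a window of length $\tau$, possibly cut short by the horizon. By (12) and (A.8), the sum of $g_t^c-\gamma$ over any suffix of it is at most $4h_j$. The weights $\omega_t^c$ are nonnegative and nondecreasing within the window. Summation by parts gives

$$\sum_{t\ \rm in\ the\ window}\omega^c_t(g^c_t-\gamma)\le4h_j\cdot2^{j+1}\gamma(1+\eta\tau)=8\Gamma(1+\eta\tau).$$

The window lengths add up to $T$, and by Lemma 2(c) their expected number is $\lesssim\eta T$. Consequently,

$$\sum_c\mathbb E\sum_t\omega_t^cg_t^c\lesssim\gamma T.$$

The vectors $w_t$ are deterministic and $|\langle f_\theta,w_t\rangle|\le nL$. We can therefore insert (A.9) into (A.12) to obtain

$$\sum_t\mathbb E\langle f_{G(z_t)},w_t\rangle-\mathbb EH\lesssim\gamma T. \tag{A.13}$$

*Step 4: the loss from learning.* By (A.1), $\eta|\langle f_\theta,\ell_t\rangle|\le1$. Apply $e^v\le1+v+v^2$ to the increments of $\log\sum_\theta e^{\eta\langle f_\theta,z_t\rangle}$. For every $\theta^*$, this gives the usual inequality

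$$\sum_t\langle f_{\theta^*}-f_{G(z_t)},\ell_t\rangle\le\frac{\log|\Theta|}\eta+\eta\sum_{t,\theta}G_\theta(z_t)\langle f_\theta,\ell_t\rangle^2. \tag{A.14}$$

Since $f_\theta^2\le L^2Q_\theta$,

$$\mathbb E_t\sum_\theta G_\theta(z_t)\langle f_\theta,\ell_t\rangle^2\le L^2\sum_{e,x}\frac{Q_{G(z_t)}(e,x)}{\mu_t(e,x)}.$$

If $\|z_t-\bar z_t\|\le2\rho$, then $G(z_t)\le2G(\bar z_t)\le4\pi_t^{\rm A}$, and the right side is $\lesssim1$ by (A.2). Otherwise it is $\lesssim1/\gamma\le T$, and this case has probability at most $T^{-m-3}$. Taking expectations in (A.14) yields

$$\max_\theta\sum_t\langle f_\theta,w_t\rangle-\sum_t\mathbb E\langle f_{G(z_t)},w_t\rangle\lesssim1/\eta+\eta T. \tag{A.15}$$

*Step 5: comparison with capacity.* Let $\epsilon=|\mathcal X|/T\le1/2$. For every law $v$ on $\mathcal X$, some $v'\in\mathcal Q$ satisfies $v'\ge(1-\epsilon)v$. To find it, start from the integers $\lfloor(T-|\mathcal X|)v(x)\rfloor+1$, increase one of them until they sum to $T$, and divide by $T$.

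Take a schedule that attains $C^*$. On each of its links, round a capacity-achieving law for $\bar W_e$ in this way, obtaining $Q$. Mutual information is concave and nonnegative in the input law, so $I(Q,\bar W_e)$ is at least $1-\epsilon$ times the capacity.

Next, round the posteriors under $(Q,\bar W_e)$ to obtain $\phi$, choosing it arbitrarily for outputs of probability zero. Then

$$\sum_{x,y}Q(x)\bar W_e(y|x)\log\frac{\phi(x|e,y)}{Q(x)}\ge I(Q,\bar W_e)+\log(1-\epsilon).$$

Summing over the links gives

$$TC^*-\max_\theta\sum_t\langle f_\theta,w_t\rangle\lesssim1. \tag{A.16}$$

Adding (A.11), (A.13), (A.15) and (A.16), we conclude that

$$\mathrm{Reg}(T)\lesssim1/\eta+\gamma T\le2\Gamma\max\{\sqrt T,T/B\}.$$

This proves (14). ∎

*Proof of Theorem 2:* If $\eta T<1$, use any fixed schedule and announce nothing. Otherwise run Algorithm 1 with two changes. Every mode uses the input law $U$ on its active links. In the exponential map (5), replace $f_\theta$ by

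$$f'_\theta(e,x,y)=f_\theta(e,x,y)-Q_\theta(e,x)\psi(y).$$

The decoder and the window rule (11) still use $\imath_\theta$ and $f_\theta$.

All transmitted symbols, whether pilots or data, are now independent and uniform. Hence the output of an active link $e$ has law $W_{e,t}(\cdot|x)$, given its input $x$, the past, and the slot's mode, lane and pilot decision. The symbols of wrong contents remain independent of the outputs. These are the only properties of the channel used above, since independence between different links' outputs was never needed. As $|f'_\theta|\le LQ_\theta$, Lemmas 1–3 and Steps 1–2 apply unchanged.

Pilots do not alter the law of the outputs. The expected penalty at slot $t$ of the ideal run is therefore $\mathbb E\langle f_{\pi_t}-f'_{\pi_t},w_t\rangle$. Subtracting it from (A.12) proves (A.13) with $f'$ in place of $f$, and with $H$ minus the total penalty in place of $H$.

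Step 4 applies to $f'$. Step 5, rounding only the posteriors, gives (A.16) for $f'$ and $U^*$. The expected penalties of the actual and ideal runs differ by at most $2n/T$. Adding the bounds proves the claim. ∎

*Proof of Theorem 3:* We use the channel of [6, Example 1], with its state appended to the output. In state $\sigma\in\{0,1\}$, the input $(a,u)\in\{0,1\}^2$ produces the output $(\sigma,v)$. Here $v=u$ if $a=\sigma$, and otherwise $v$ is an independent fair bit.

Split time into blocks of lengths $b_1,b_2,\dots$, and give each block an independent fair state. Fixing $a$ to the more frequent state and taking $u$ uniform shows that $TC^*/\log2$ is at least the number of slots in that state. Khintchine's inequality states that $\mathbb E|\sum_ib_i\varepsilon_i|\ge(\frac12\sum_ib_i^2)^{1/2}$ for independent fair signs $\varepsilon_i$ [15]. It follows that

$$\frac{\mathbb E[TC^*]}{\log2}\ge\frac T2+\frac12\Big(\frac12\sum_ib_i^2\Big)^{1/2}. \tag{A.17}$$

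Let $M$ be the data, and let $R$ comprise the state sequence and all of the protocol's randomness. Given $R$, an output has entropy at most $\log2$. Given also $M$ and the earlier outputs, its entropy is $\log2$ whenever $a_t\ne\sigma_t$. The chain rule gives

$$I(M;Y^T,R)=I(M;Y^T|R)\le\log2\sum_t\mathbb P(a_t=\sigma_t).$$

If $M$ were independent of $(Y^T,R)$, any $k$ announced bits would all be correct with probability $2^{-k}$. The mean of $2^N$ under that product law is therefore at most $2$. The Donsker–Varadhan inequality $\mathbb E_PZ\le D(P\|P')+\log\mathbb E_{P'}e^Z$, applied to $Z=N\log2$, now gives

$$\mathbb EN\le1+\sum_t\mathbb P(a_t=\sigma_t). \tag{A.18}$$

Let $a'_t$ be the value that $a_t$ would take if no message had been sent since the first slot of its block. This value is independent of the block's state, so $\mathbb P(a_t'=\sigma_t)=1/2$.

For (15), take blocks of length $b=\lceil T/(64B^2)\rceil$, with a possibly shorter last block. Each message can cause $a_t\ne a_t'$ in at most $b-1$ slots. Hence

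$$\mathbb EN\le1+T/2+(b-1)B\le1+T/2+\sqrt{bT}/8.$$

Also $\sum_ib_i^2\ge bT/2$, so the right side of (A.17) is at least $T/2+\sqrt{bT}/4$. The average regret is thus at least $(\sqrt{bT}/8-1)\log2$. Since $\sqrt{bT}\ge\max\{\sqrt T,T/(8B)\}$, some state sequence satisfies (15).

For (16), let the blocks be the at most $B+1$ intervals between the permitted feedback times. Then $a_t=a_t'$ always, and $\sum_ib_i^2\ge T^2/(2B)$. Combining (A.17) and (A.18) completes the proof. ∎
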